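\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\OPT}{\textup{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Graph Partitioning with Demands Beyond Trees:\\
Unique Games Lower Bounds on Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the results of Szyfelbein and Dereniowski on partitioning supply trees can be improved and extended. A bi-criteria algorithm for \textsc{Graph Partitioning with Demands} (GPD) may leave an $\eta$ fraction of the demand in a component, and is compared with the optimum for a smaller fraction $\rho$. Fix $0<\rho<\eta<1$ and let $\sigma=(\eta-\rho)/(1-\rho)$.

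Assuming the Unique Games Conjecture (UGC), we prove that every ratio below $2-2\sqrt\sigma$ is NP-hard to achieve on supply graphs of bounded treewidth. Whenever $\eta>1/2$ or $\sigma>1/4$, we match this bound by a randomized algorithm with ratio $\max\{1,2-2\sqrt\sigma\}+\eps$. On supply trees this ratio is attained for all fixed $\rho<\eta$, which improves the bi-criteria bounds of Szyfelbein and Dereniowski for every $\sigma<1/e$.

\textsc{Generalized Conductance} is solvable exactly on trees. We show that it is APX-hard already at treewidth two. On bounded treewidth it has a $(16/9+\eps)$-approximation and, under UGC, is hard to approximate below $(5+\sqrt{21})/6\approx1.597$. Finally, under UGC, \textsc{Hierarchical Clustering with Demands} is hard to approximate below $16/9$ on bounded treewidth. In each UGC bound the treewidth is a constant depending on the excluded ratio.
\end{abstract}

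\section{Introduction}

Szyfelbein and Dereniowski~\cite{SD} introduced three partitioning problems in which the size of a cluster is measured by demands between pairs of vertices. An instance $G=(V,E,D,c,w)$ has supply edges $E$ with capacities $c$ and demand edges $D$ with weights $w$. Write $w(S)$ for the demand with both ends in $S$, write $w(S,V)$ for the demand with at least one end in $S$, and let $W=w(V)$.

Call $C\subseteq E$ \emph{$\rho$-feasible} if no component of $G\setminus C$ holds more than $\rho W$ demand. \textsc{Graph Partitioning with Demands} (GPD) asks for the cheapest such set, whose cost is $\OPT_\rho(G)$. For $\eta>\rho$, a \emph{bi-criteria $\gamma$-approximation} is an $\eta$-feasible set of cost at most $\gamma\cdot\OPT_\rho(G)$. \textsc{Generalized Conductance} (GC) asks for a cut minimizing
\[
  \psi_w(S)=\frac{c(\delta(S))}{w(S,V)\cdot w(\bar S,V)}.
\]
In \textsc{Hierarchical Clustering with Demands} (HCD) one splits $V$ recursively into singletons. Each supply edge pays its capacity times the demand of the last cluster containing both of its ends, and the total payment is to be minimized.

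On general graphs these problems have no constant-factor approximation under the Small-Set Expansion Hypothesis~\cite{SD}. Trees are much easier. There, \cite{SD} solves GC exactly, approximates HCD within $4e/(e-1)$, and gives for GPD the single-criterion ratio $4+\eps$ and the bi-criteria ratio
\begin{equation}\label{eq:old}
  \min\left\{\frac{2\eta}{\eta-\rho},\ \left\lceil\ln\frac1\sigma\right\rceil\right\},
  \qquad\text{where}\qquad \sigma=\frac{\eta-\rho}{1-\rho}.
\end{equation}
We call $\sigma$ the \emph{slack}. It is the fraction of the excess demand that the algorithm may leave in place.

This raises two questions. What is the right dependence of the ratio on the slack? And how much survives when trees are replaced by graphs of bounded treewidth, which still have the small separators used in~\cite{SD}? The lower bounds of~\cite{SD} do not settle either question. In particular, the factor $2-\eps$ proved there for GPD on stars concerns $\eta=\rho$ only.

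\subsection{Our results and techniques}

Let
\[
  \Gamma(\sigma)=\max\{1,\ 2-2\sqrt\sigma\}.
\]
Our bounds are listed in Table~\ref{tab:results}. The main consequence is the following. Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\eta>1/2$ or $\sigma>1/4$. Then $\Gamma(\sigma)$ is exactly the infimum of the bi-criteria ratios achievable in randomized polynomial time for every fixed treewidth. (A single edge rules out ratios below $1$.) In particular, for every $\rho$, cost $(1+\eps)\OPT_\rho$ is attainable for all $\eps>0$ when $\eta>(1+3\rho)/4$, and it is not when $\eta<(1+3\rho)/4$.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Problem & Supply graph & Type & Bound & Reference\\
\hline
GPD & Bounded treewidth & Lower & $2-2\sqrt\sigma-\eps$ (UGC) & Theorem~\ref{thm:gpd-lower}\\
GPD & Bounded treewidth & Upper & $\Gamma(\sigma)+\eps$, if $\eta>1/2$ or $\sigma>1/4$ & Theorem~\ref{thm:gpd-upper}\\
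GPD & Tree & Upper & $\Gamma(\sigma)+\eps$ & Theorem~\ref{thm:gpd-upper}\\
GC & $K_{2,n}$ & Lower & APX-hard & Theorem~\ref{thm:k2n}\\
GC & Bounded treewidth & Lower & $(5+\sqrt{21})/6-\eps$ (UGC) & Theorem~\ref{thm:gc-lower}\\
GC & Bounded treewidth & Upper & $16/9+\eps$ & Theorem~\ref{thm:gc-upper}\\
HCD & Bounded treewidth & Lower & $16/9-\eps$ (UGC) & Theorem~\ref{thm:hcd-lower}\\
\hline
\end{tabular}
\caption{The GPD bounds are bi-criteria, for fixed $\rho<\eta$, and the GPD algorithms are randomized. In the UGC bounds the treewidth depends on $\eps$.}
\label{tab:results}
\end{table}

All three UGC bounds use one gadget, which we call a \emph{block}. Its supply graph consists of cells of constant size. In the YES case, one can cheaply split every cell in half and separate almost all the demand. In the NO case, a set of measure $q$ with a cheap boundary retains demand at least about $q^2$, as a random set would. Attaching a block to one vertex gives the bound for GPD, and attaching blocks of many scales gives the bound for HCD.

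For GC we must also prevent small sets from being good cuts. We do so by nesting blocks to a large constant depth and joining each vertex to the cells above it. The same edges then protect the small sets at all depths, and an orthogonality argument shows that correlating different levels does not help a cut.

To match the GPD bound we round a lifted linear program. The usual top-down rounding preserves the cost and handles slack above $1/4$. Our \emph{barrier rounding} reveals each label gradually, so that the probability that a vertex joins a given component is a martingale. The vertex is discarded as soon as this probability falls to $1-1/\gamma$. This multiplies the cost by at most $\gamma$ and handles slack above $(1-\gamma/2)^2$, which is the curve of the lower bound.

We do not determine the GPD threshold on bounded treewidth when both $\eta\le1/2$ and $\sigma\le1/4$, nor the exact thresholds of GC and HCD. Our lower bounds do not apply to trees themselves.

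\subsection{Related work}

The closest work concerns \textsc{Sparsest Cut} with general demands on bounded treewidth. Chlamt\'a\v{c}, Krauthgamer, and Raghavendra~\cite{CKR} rounded Sherali--Adams relaxations top-down along a tree decomposition. Gupta, Talwar, and Witmer~\cite{GTW} obtained ratio $2$ in this way and proved it optimal under UGC. Cohen-Addad, M\"omke, and Verdugo~\cite{CMV} reached the same ratio in FPT time. Our relaxation is a multi-label version of the one in~\cite{GTW}, and our block adapts their hypercube gadget. We analyze it with the two-step test of~\cite{KKMO} and with Friedgut's theorem~\cite{Friedgut}, whose use for cut problems comes from Chawla et al.~\cite{CKKRS}. The gap in~\cite{GTW} is amplified by substituting instances for edges. Their intended cut leaves most of the demand unseparated, and this demand would dominate the denominator of $\psi_w$, so we need a different composition. The reduction from \textsc{Max-Cut} to cut problems on $K_{2,n}$ is due to Chuzhoy and Khanna~\cite{CK}.

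The single moves of barrier rounding are those of dependent rounding~\cite{GKPS}, and walks with absorbing boundaries have been used to round semidefinite programs~\cite{Sticky}. What we add is the interior barrier on the conditional probabilities of all descendants, together with its analysis.

For HCD, the bound $1.0748$ on stars in~\cite{SD} comes from Stankovi\'c's result on \textsc{Min-Sum Vertex Cover}~\cite{Stankovic}. Bansal, Batra, Farhadi, and Tetali~\cite{BBFT} showed that the natural relaxation of that problem has integrality gap $16/9$. Our HCD bound follows their idea of combining many scales, and turns the gap into hardness on a larger class of supply graphs.

\section{Preliminaries}

We allow rational capacities and demands, since scaling makes them integral. Treewidth always refers to the supply graph. We write $c(\delta(S))$ and $w(\delta(S))$ for the capacity and the demand with exactly one end in $S$. The \emph{volume} of $S$ is the sum of the demand degrees of its vertices. We will use the identities
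\[
  w(S,V)=W-w(\bar S)=\operatorname{vol}(S)-w(S),
  \qquad w(S,V)+w(\bar S,V)=W+w(\delta(S)).
\]
A cut with denominator zero has $\psi_w=\infty$. We write $t_+=\max\{t,0\}$.

A \emph{unique game} with alphabet $[R]$ is a probability distribution on constraints $(x,v,\pi)$, where $x$ is a left vertex, $v$ is a right vertex, and $\pi$ is a permutation of $[R]$. Its \emph{value} is the maximum of $\Pr[\ell(v)=\pi(\ell(x))]$ over labelings $\ell$. UGC~\cite{Khot} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced in~\cite{OAI}. We keep the conjecture as an explicit hypothesis.

The \emph{total influence} $I(f)$ of $f\colon\{\pm1\}^R\to\{0,1\}$ is the sum over $i\in[R]$ of the probability that flipping coordinate $i$ of a uniform point changes $f$.

\begin{theorem}[Friedgut~\cite{Friedgut}]\label{thm:friedgut}
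For all $L,\theta>0$ there is an $M$, independent of $R$, such that every $f$ with $I(f)\le L$ agrees, on all but a $\theta$ fraction of the points, with a Boolean function of at most $M$ coordinates.
\end{theorem}

\section{Warm Up: Generalized Conductance at Treewidth Two}

We first show that the exact algorithm for GC does not extend from trees to series-parallel graphs, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:k2n}
For some constant $A>1$ it is NP-hard to approximate GC within $A$, even when the supply graph is $K_{2,n}$.
\end{theorem}
\begin{proof}
Let $F$ consist of two disjoint copies of a \textsc{Max-Cut} instance without isolated vertices. Let $M$ be its number of edges and $\kappa$ the largest fraction of edges in a cut. Add vertices $s,t$ and join both to each $v\in V_F$ with capacity $\deg(v)/(2M)$. Put demand $1/(2M)$ on every edge of $F$ and demand $1/2$ on $st$, so that $W=1$.

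If $S\subseteq V_F$, then $c(\delta(S))=2\operatorname{vol}(S)$, so $\psi_w(S)\ge2$. A cut separating $s$ from $t$ has capacity $1$, and the two factors of its denominator sum to at most $(3+\kappa)/2$. Its value is thus at least $16/(3+\kappa)^2$. Taking a maximum cut in one copy and its complement in the other makes the factors equal and attains this value. Hence the optimum is $16/(3+\kappa)^2<2$. The claim follows because, for some constants $a>b$, it is NP-hard to distinguish $\kappa\ge a$ from $\kappa\le b$~\cite{Hastad}.
\end{proof}

\section{Hardness Results on Bounded Treewidth}

A \emph{$k$-block} is a vertex set $U$ with a positive probability measure $\mu$, a partition into \emph{cells} of at most $k$ vertices, capacities $c_0$, and demands $w_0$. Every supply edge lies within a cell, and every demand edge joins two different cells. Each $u\in U$ has demand degree $2\mu(u)$, so the total demand is $1$.

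\begin{lemma}\label{lem:block}
Assume UGC. For every rational $\eps\in(0,1)$ there is a $k$ such that it is NP-hard to distinguish the following cases for a $k$-block.
\begin{description}
\item[YES:] Some $Y\subseteq U$ contains exactly half of the measure of every cell and satisfies $c_0(\delta(Y))\le\eps$ and $w_0(\delta(Y))\ge1-\eps$.
\item[NO:] Every $T\subseteq U$ satisfies
\begin{equation}\label{eq:no}
  w_0(T)\ge\mu(T)^2-\eps\,\mu(T)-\eps\,c_0(\delta(T)).
\end{equation}
\end{description}
\end{lemma}

The proof is in Appendix~\ref{app:block}. The error in~\eqref{eq:no} shrinks with $T$, which will matter for GC.

\subsection{Hardness of Graph Partitioning with Demands}

\begin{theorem}\label{thm:gpd-lower}
Assume UGC. Fix rational $0<\rho<\eta<1$ and $\gamma<2-2\sqrt\sigma$. There is a constant $k'$ such that finding a bi-criteria $\gamma$-approximation for GPD is NP-hard on supply graphs of treewidth at most $k'$.
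\end{theorem}
\begin{proof}
Take a block from Lemma~\ref{lem:block} with a small $\eps<\rho$, and let $\rho'=\rho-\eps$. Add vertices $r$ and $r'$. Join $r$ to $r'$ with capacity $2$, and to every $u\in U$ with capacity $\mu(u)$. Multiply the demands of the block by $1-\rho'$ and put demand $\rho'$ on $rr'$. Then $W=1$ and the treewidth is at most $k$.

\emph{YES case.} Cutting $\delta(Y)$ costs at most $1/2+\eps$. The component of $r$ holds demand at most $\rho'+\eps=\rho$. Every other component lies in a cell and holds no demand. Thus $\OPT_\rho\le1/2+\eps$.

\emph{NO case.} Let $C$ be $\eta$-feasible with $c(C)\le1$, so that $rr'\notin C$. Let $T$ be the part of $U$ in the component of $r$. Then $c(C)\ge1-\mu(T)+c_0(\delta(T))$, and in particular $c_0(\delta(T))\le1$. By~\eqref{eq:no},
\[
  \eta\ge\rho'+(1-\rho')\left(\mu(T)^2-2\eps\right).
\]
Consequently, every $\eta$-feasible set has cost at least
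\[
  1-\sqrt{\frac{\eta-\rho'}{1-\rho'}+2\eps}.
\]
As $\eps\to0$ this tends to $1-\sqrt\sigma>\gamma/2$. For small $\eps$ it exceeds $\gamma(1/2+\eps)$, so a bi-criteria $\gamma$-approximation distinguishes the two cases.
\end{proof}

\subsection{Hardness of Generalized Conductance}

Consider one block, of total demand $m$, attached to two terminals. To make every small set have value at least $1$, each vertex $u$ needs capacity about $m\mu(u)$ to each terminal. The intended cut then pays $m$. By nesting blocks we obtain the same protection while the intended cut pays only $3m/4$.

\begin{theorem}\label{thm:gc-lower}
Assume UGC. For every $A<(5+\sqrt{21})/6$ there is a constant $k'$ such that approximating GC within $A$ is NP-hard on supply graphs of treewidth at most $k'$.
\end{theorem}
\begin{proof}
Let $m_0=10-2\sqrt{21}\approx0.835$, so that $4/(3m_0)=(5+\sqrt{21})/6$. Fix a rational $m\in(m_0,1)$ with $4/(3m)>A$. We will need the inequality
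\begin{equation}\label{eq:choice}
  \left(1-\frac m2+m\Delta\right)^2\le m\left(\frac12+\Delta\right)
  \qquad\text{for }0\le\Delta\le\frac14.
\end{equation}
By convexity it suffices to check the endpoints. At $\Delta=0$ it holds because $m\ge3-\sqrt5$, and at $\Delta=1/4$ because $m\ge m_0$.

Take a block from Lemma~\ref{lem:block} with a small $\eps$, and let $J=\lceil16/\eps^2\rceil$. For every $j\in[J]$ and every sequence $\mathbf C=(C_1,\dots,C_{j-1})$ of cells, create a copy $B_{\mathbf C}$ of the block. Its \emph{level} is $j$ and its \emph{weight} is
\[
  \omega(\mathbf C)=\frac1J\prod_{i<j}\mu(C_i).
\]
The weights sum to $1$. Multiply the capacities of $B_{\mathbf C}$ by $\omega(\mathbf C)$ and its demands by $m\,\omega(\mathbf C)$. Add terminals $s,t$ with demand $1-m$ between them, so that $W=1$. For each vertex $v$ of $B_{\mathbf C}$ add the following supply edges.
\begin{itemize}
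\item \emph{Terminal edges} $sv$ and $tv$, each of capacity $\frac m2\,\omega(\mathbf C)\mu(v)$.
\item For every $i<j$ and every vertex $u$ in the cell $C_i$ of $B_{(C_1,\dots,C_{i-1})}$, an \emph{ancestor edge} $uv$ of capacity $\frac mJ\,\omega(\mathbf C)\mu(v)\cdot\mu(u)/\mu(C_i)$.
\end{itemize}
The instance has polynomial size. The cells of all copies form a forest of depth $J$, and every supply edge between different cells joins a cell to one of its ancestors. Hence the treewidth is at most $Jk+1$.

Fix a cut $S$. Draw cells $C_1,\dots,C_J$ independently according to their measures, and let $q_j$ be the $\mu$-fraction of the cell $C_j$ of $B_{(C_1,\dots,C_{j-1})}$ that lies in $S$. Then $\bar q_j=\E[q_j\mid C_1,\dots,C_{j-1}]$ is the measure of $S$ in that copy. Define
\[
  x=\frac1J\sum_j\E\bar q_j,\qquad y=\frac1J\sum_j\E\bar q_j^{\,2},\qquad \Delta=x-y\in[0,1/4].
\]
The ancestor edges in $\delta(S)$ have total capacity
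\begin{equation}\label{eq:ancestor}
  c_{\mathrm{anc}}=\frac m{J^2}\sum_{i\ne j}\E[q_i(1-q_j)].
\end{equation}

\begin{lemma}\label{lem:ancestor}
Every cut satisfies $c_{\mathrm{anc}}\ge m(\Delta-\eps x)$.
\end{lemma}
\begin{proof}
Let $Q=\frac1J\sum_jq_j$ and $\bar Q=\frac1J\sum_j\bar q_j$. Adding and subtracting the diagonal terms in~\eqref{eq:ancestor} gives
\[
  c_{\mathrm{anc}}\ge m\left(\E[Q(1-Q)]-x/J\right)=m\left(x-\E Q^2-x/J\right).
\]
By convexity, $\E\bar Q^2\le y$. The variables $q_j-\bar q_j$ are martingale differences, hence orthogonal, and $\E(q_j-\bar q_j)^2\le\E q_j$. Therefore $\E(Q-\bar Q)^2\le x/J$. Since $y\le x$, the triangle inequality in $L_2$ yields
\[
  \E Q^2\le\left(\sqrt y+\sqrt{x/J}\right)^2\le y+3x/\sqrt J.
\]
Thus $c_{\mathrm{anc}}\ge m(\Delta-4x/\sqrt J)$, and $4/\sqrt J\le\eps$.
\end{proof}

\emph{YES case.} Let $S$ consist of $s$ and the set $Y$ in every copy. It cuts terminal edges of capacity $m/2$ and edges within cells of capacity at most $\eps$. All $q_j$ equal $1/2$, so $c_{\mathrm{anc}}\le m/4$. At least $1-\eps$ demand crosses the cut, whence
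\[
  \psi_w(S)\le\frac{3m/4+\eps}{(1-\eps)^2}.
\]

\emph{NO case.} Let $S$ be any cut, and let $c_{\mathrm{cell}}$ be the capacity it cuts within cells. Applying~\eqref{eq:no} to $S$ and to $\bar S$ in every copy gives
\begin{equation}\label{eq:internal}
  w(S)\ge m(y-\eps x-\eps c_{\mathrm{cell}}),\qquad
  w(\bar S)\ge m(1-2x+y-\eps-\eps c_{\mathrm{cell}}).
\end{equation}
There are two cases.
\begin{enumerate}
\item The terminals lie on the same side, say $s,t\notin S$. The cut terminal edges have capacity $mx$, and $\operatorname{vol}(S)=2mx$. By Lemma~\ref{lem:ancestor} and~\eqref{eq:internal},
\begin{align*}
  c(\delta(S))&\ge m(x+\Delta-\eps x)+c_{\mathrm{cell}},\\
  w(S,V)=2mx-w(S)&\le m(x+\Delta+\eps x)+\eps c_{\mathrm{cell}}.
\end{align*}
Since $w(\bar S,V)\le1$, we get $\psi_w(S)\ge(1-\eps)/(1+\eps)$.

\item The cut separates the terminals. If $c_{\mathrm{cell}}>1$, then $\psi_w(S)>1$. Otherwise~\eqref{eq:internal} gives $w(S)+w(\bar S)\ge m(1-2\Delta)-4\eps$. By the AM--GM inequality and~\eqref{eq:choice},
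\[
  w(S,V)\,w(\bar S,V)\le\left(1-\frac m2+m\Delta+2\eps\right)^2\le m\left(\frac12+\Delta\right)+8\eps.
\]
The terminal and ancestor edges give $c(\delta(S))\ge m(1/2+\Delta)-\eps$. Hence $\psi_w(S)\ge1-O(\eps)$.
\end{enumerate}
The ratio between the NO and YES bounds tends to $4/(3m)>A$ as $\eps\to0$.
\end{proof}

\subsection{Hardness of Hierarchical Clustering with Demands}

A hierarchy contains a cut for every budget, so it is exposed to the whole curve behind Theorem~\ref{thm:gpd-lower}. Blocks whose capacities grow and whose demands shrink geometrically give the following bound, proved in Appendix~\ref{app:hcd}.

\begin{theorem}\label{thm:hcd-lower}
Assume UGC. For every $A<16/9$ there is a constant $k'$ such that approximating HCD within $A$ is NP-hard on supply graphs of treewidth at most $k'$.
\end{theorem}

\section{Algorithms on Bounded Treewidth}

We now match Theorem~\ref{thm:gpd-lower} when $\eta>1/2$ or $\sigma>1/4$, and bound the room left above Theorem~\ref{thm:gc-lower}. Throughout this section the treewidth is at most a constant $k$. Instances without demand are trivial, so we scale to $W=1$.

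\subsection{The relaxation}

For a constant $\beta\in(0,1)$ we first find a set $X$ of $O(k/\beta)$ \emph{hubs} such that every component of $G-X$ has volume at most $\beta$. To do so, root a tree decomposition and repeatedly take a deepest node whose subtree has remaining volume above $\beta$. Add its bag to $X$ and delete the vertices of that subtree. There are at most $2/\beta$ rounds. We call the components of $G-X$ \emph{pieces}.

Next, arrange the vertices of each piece in a rooted tree of depth $O(k\log n)$ so that every supply edge of the piece joins a vertex to one of its ancestors. This is done by placing a balanced separator on a path at the top and recursing. Attach all these trees to a dummy root $o$.

Let $\Lambda$ be a set of labels of constant size, and fix the labels of the hubs. For $v\notin X$ and a labeling $h$ of the path from $o$ to $v$ (excluding $o$), introduce a variable $x(v,h)\ge0$. Impose
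\[
  x(o,\emptyset)=1,\qquad \sum_{a\in\Lambda}x(v,ha)=x(\operatorname{parent}(v),h),
\]
where $ha$ extends $h$ by giving $v$ the label $a$. There are polynomially many variables. A solution defines a random labeling $\lambda$: going down the tree, give $v$ the label $a$ with probability $x(v,ha)/x(\operatorname{parent}(v),h)$, using fresh randomness at each vertex. The labels on the path to $v$ then have law $x(v,\cdot)$. For a supply edge $uv$, the quantity $d(uv)=\Pr[\lambda(u)\ne\lambda(v)]$ is therefore linear in $x$.

For a demand edge $f=uv$, let $a_f$ be the lowest common ancestor of $u$ and $v$, with $a_f=o$ if either is a hub. For a label $i$ define
\[
  z_i(f)=\sum_hx(a_f,h)\bigl(\Pr[\lambda(u)=i\mid h]+\Pr[\lambda(v)=i\mid h]-1\bigr)_+,
  \qquad Z_i=\sum_{f\in D}w(f)z_i(f).
\]
Each summand of $z_i(f)$ is the positive part of a linear function of $x$. Hence minimizing $\sum_ec(e)d(e)$ subject to upper bounds on the $Z_i$ is a linear program. For a deterministic labeling, the objective is the capacity between different labels and $Z_i=w(\lambda^{-1}(i))$.

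\subsection{Barrier rounding}

\begin{lemma}\label{lem:barrier}
Given a solution $x$, a label $i$, and a rational $\gamma\in[1,2]$, one can sample in polynomial time the labeling $\lambda$ together with a set $K\subseteq\lambda^{-1}(i)$, independently on different pieces, so that $K$ contains all hubs with label $i$ and
\begin{enumerate}
\item[(a)] $\Pr[e\in\delta(K)]\le\gamma\,d(e)$ for every supply edge $e$;
\item[(b)] $\Pr[f\subseteq K]\le z_i(f)+(1-\gamma/2)^2(1-z_i(f))$ for every demand edge $f$.
\end{enumerate}
If $\gamma=1$, then $K=\lambda^{-1}(i)$.
\end{lemma}
\begin{proof}
We use Algorithm~\ref{alg:barrier}. While it processes a vertex $v$, it holds a distribution $\pi$ on $\Lambda$. The \emph{current law} of $\lambda$ is obtained by keeping the labels already fixed, drawing the label of $v$ from $\pi$, and continuing top-down according to $x$. Let $p_u$ be the current probability that $\lambda(u)=i$. It is an affine function of $\pi$, and is constant unless $u$ is in the subtree of $v$.

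\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Barrier rounding}\label{alg:barrier}
Set $b\gets1-1/\gamma$, and declare $u$ alive if $p_u>b$ and dead otherwise\;
\ForEach{$v\notin X$, parents before children}{
  Let $\pi$ be the law of $\lambda(v)$ given the labels of its proper ancestors\;
  \While{$\pi$ is not a point mass}{
    Let $a,a'$ be the first two labels in the support of $\pi$\;
    Let $[-t^-,t^+]$ be the set of $t$ for which $\pi+t(\mathbf e_a-\mathbf e_{a'})$ is nonnegative and gives $p_u\ge b$ for all alive $u$\;
    Move $\pi$ to $t=t^+$ with probability $t^-/(t^-+t^+)$, and to $t=-t^-$ otherwise\;
    Declare dead every alive $u$ with $p_u=b$\;
  }
  Fix $\lambda(v)$ to be the label in the support of $\pi$\;
}
\Return{$\lambda$ and the set $K$ of alive vertices}
\end{algorithm}

Alive vertices have $p_u>b$, so $t^-$ and $t^+$ are positive. Each move kills a vertex or shrinks the support of $\pi$, which bounds the number of moves per vertex by $n+|\Lambda|$. Until the support shrinks, $\pi$ stays on one line and each stopping point is determined by one linear equation. As $|\Lambda|$ is constant, all numbers have polynomial length.

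Each move has mean zero. Thus the current probability of any event is a martingale, and the final $\lambda$ has the law defined by $x$. The moves at $v$ depend only on the labels of its ancestors and on which vertices of its subtree are alive. So, once a vertex is labeled, the subtrees of its children evolve independently. The same holds for the pieces. At the end every $p_u$ is $0$ or $1$, which gives $K\subseteq\lambda^{-1}(i)$. Equality holds for $\gamma=1$, since then $b=0$.

Define
\[
  g_u=\begin{cases}\gamma p_u-\gamma+1&\text{while $u$ is alive},\\0&\text{once $u$ is dead}.\end{cases}
\]
A vertex that starts alive can die only with $p_u=b$, where the first expression vanishes. Hence $g_u$ is a martingale. Its final value is the indicator of $u\in K$, so at every moment $g_u$ is the conditional probability that $u\in K$.

For (a), let $e=uv$. Stop at the first moment when $u$ or $v$ is dead, or at the end if this never happens. At that moment either one of $g_u,g_v$ is $0$, or both are $1$. The conditional probability that $e\in\delta(K)$ is therefore $|g_u-g_v|$. Since neither vertex died earlier, we also have $g_u=(\gamma p_u-\gamma+1)_+$ and $g_v=(\gamma p_v-\gamma+1)_+$. Thus
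\[
  |g_u-g_v|\le\gamma|p_u-p_v|\le\gamma\Pr\nolimits_{\mathrm{current}}[\lambda(u)\ne\lambda(v)].
\]
The last probability is a martingale starting at $d(e)$. Optional stopping proves (a).

For (b), let $f=uv$ and consider the moment when $a_f$ receives its label, or the start if $a_f=o$. From then on, either the fate of one end is already decided or the two ends evolve independently. The conditional probability that $f\subseteq K$ is thus $g_ug_v$. Let $z=(p_u+p_v-1)_+$. If both ends are alive, the AM--GM inequality gives
\[
  g_ug_v\le\left(1-\frac\gamma2(1-z)\right)^2\le z+\left(1-\frac\gamma2\right)^2(1-z).
\]
The second inequality holds because the middle expression is convex in $z$ and equals the right side at $z=0$ and $z=1$. If an end is dead, the bound is trivial. Since $\E z=z_i(f)$, taking expectations proves (b).
\end{proof}

Small pieces make the demand of a rounded set concentrated.

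\begin{lemma}\label{lem:concentration}
Let $K_1,K_2,\dots$ be pairwise disjoint random sets, fixed on the hubs and chosen independently on different pieces. With probability at least $1-2\beta/\xi^2$, all of them satisfy $|w(K_i)-\E w(K_i)|\le\xi$.
\end{lemma}
\begin{proof}
The events $f\subseteq K_i$ and $f'\subseteq K_i$ are independent unless $f$ and $f'$ meet a common piece. Their covariance is always at most $\Pr[f\subseteq K_i]$. For a fixed $f$, the edges $f'$ sharing a piece with it have total demand at most $2\beta$. Therefore
\[
  \sum_i\operatorname{Var}w(K_i)\le2\beta\sum_fw(f)\sum_i\Pr[f\subseteq K_i]\le2\beta.
\]
Chebyshev's inequality and a union bound finish the proof.
\end{proof}

\subsection{Graph Partitioning with Demands}

Lemma~\ref{lem:barrier} treats one label at a time, and using it for two labels could charge an edge twice. We avoid this in two ways. If $\eta>1/2$, a single label suffices. On a tree, each piece can be made to see only one large component.

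\begin{theorem}\label{thm:gpd-upper}
Fix $k$, $\eps>0$, and rational $0<\rho<\eta<1$. Suppose that the supply graph has treewidth at most $k$ and that at least one of the following holds:
\[
  \text{(i) }\sigma>1/4,\qquad\text{(ii) }\eta>1/2,\qquad\text{(iii) the supply graph is a tree}.
\]
There is a randomized polynomial-time algorithm that returns an $\eta$-feasible set $C$, and with high probability $c(C)\le(\Gamma(\sigma)+\eps)\cdot\OPT_\rho(G)$.
\end{theorem}
\begin{proof}
Assume $\eps\le1$. Choose a rational $\gamma\in[1,2]$ with $\gamma\le\Gamma(\sigma)+\eps$ and $(1-\gamma/2)^2<\sigma$, taking $\gamma=1$ in case (i). Choose $\xi>0$ with
\begin{equation}\label{eq:xi}
  \rho+(1-\rho)(1-\gamma/2)^2\le\eta-\xi,
\end{equation}
and in case (ii) also with $3\xi\le2\eta-1$. Compute the hubs $X$ for $\beta=\eps\xi^2/8$.

Let $C^*$ be an optimal $\rho$-feasible set. Give distinct labels from $\{1,\dots,|X|\}$ to the components of $G\setminus C^*$ that meet $X$, and label $0$ to all other vertices. We guess the labels of the hubs and solve the relaxation with $Z_i\le\rho$ for all $i\ge1$. For the right guess its value is at most $\OPT_\rho(G)$. By~\eqref{eq:xi}, the set $K$ that Lemma~\ref{lem:barrier} gives for any label $i\ge1$ satisfies
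\begin{equation}\label{eq:mean}
  \E w(K)\le\eta-\xi.
\end{equation}
In each case we exhibit a random candidate $C$ with $\E c(C)\le\gamma\cdot\OPT_\rho(G)$ that is $\eta$-feasible whenever the event of Lemma~\ref{lem:concentration} holds.

\emph{Case (i).} Let $C$ consist of the edges whose ends get different labels under $\lambda$. Since $\gamma=1$, inequality~\eqref{eq:mean} says that $\E w(\lambda^{-1}(i))\le\eta-\xi$ for all $i\ge1$. Lemma~\ref{lem:concentration} then bounds the demand of every component with a nonzero label by $\eta$. A component with label $0$ avoids $X$ and has demand at most $\beta\le\eta$.

\emph{Case (ii).} If $\E w(\lambda^{-1}(i))\le\eta-\xi$ for all $i\ge1$, the previous candidate works. Otherwise, fix a label $i$ violating this and apply Lemma~\ref{lem:barrier} to it. Order the pieces. Let $K^j$ agree with $K$ on the first $j$ pieces and with $\lambda^{-1}(i)$ elsewhere. The value $\E w(K^j)$ starts above $\eta-\xi$, ends at most at $\eta-\xi$ by~\eqref{eq:mean}, and changes by at most $\beta$ in each step. So some index $j$, which we guess, has
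\[
  \eta-\xi-\beta\le\E w(K^j)\le\eta-\xi.
\]
Let $C=\delta(K^j)$. A supply edge meets at most one piece, so it lies in $C$ with probability at most $\gamma\,d(e)$. On the event of Lemma~\ref{lem:concentration} we have $\eta-3\xi\le w(K^j)\le\eta$. The complement of $K^j$ then has demand at most $1-\eta+3\xi\le\eta$.

\emph{Case (iii).} We enlarge the hub set before solving the relaxation. For each ordered pair $a,a'\in X$ in different components of $G\setminus C^*$, guess the first edge of $C^*$ on the path from $a$ to $a'$. Add both of its ends to the hubs and guess their labels. There are polynomially many guesses, and the pieces only shrink.

We claim that the hubs adjacent to a new piece $P$ carry at most one nonzero label. Suppose that two of them, $u$ and $u'$, lie in the distinct components of $a,a'\in X$. The $u$--$u'$ path contains the unique edge that leaves the component of $a$ towards that of $a'$, and both ends of this edge are hubs. But every edge of that path has an end in $P$, a contradiction. A vertex of $P$ with a nonzero label is connected within its component to a hub adjacent to $P$. Hence the optimal labeling uses on $P$ only the label $0$ and the nonzero label of its neighbors, if there is one. We impose this restriction in the relaxation.

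Apply Lemma~\ref{lem:barrier} independently to every label $i\ge1$, obtaining sets $K_i$, and let $C=\bigcup_i\delta(K_i)$. Each piece can meet only one of the $K_i$, so these sets are disjoint. An edge meeting a piece can lie in $\delta(K_i)$ for only one $i$. An edge between hubs lies in $C$ only if $d(e)=1$. Thus $\Pr[e\in C]\le\gamma\,d(e)$ for all $e$. On the event of Lemma~\ref{lem:concentration}, every $K_i$ has demand at most $\eta$. Any component outside the $K_i$ avoids the original set $X$ and has demand at most $\beta$.

In all cases, Markov's inequality gives $c(C)\le(1+\eps)\gamma\cdot\OPT_\rho(G)$ with probability at least $\eps/2$. Feasibility fails with probability at most $2\beta/\xi^2=\eps/4$. We try every guess and every type of candidate $O(n/\eps)$ times and return the cheapest $\eta$-feasible set found, or $E$ if there is none. Rescaling $\eps$ proves the theorem.
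\end{proof}

For $\sigma<1/e$ both terms of~\eqref{eq:old} are at least $2$, and both grow without bound as $\eta$ approaches $\rho$. In contrast, $\Gamma(\sigma)<2$ for every positive slack.

\subsection{Generalized Conductance}

\begin{theorem}\label{thm:gc-upper}
For fixed $k$ and $\eps>0$, GC has a deterministic polynomial-time $(16/9+\eps)$-approximation on supply graphs of treewidth at most $k$.
\end{theorem}
\begin{proof}
Take $\beta=\eps<1/4$ and $\Lambda=\{0,1\}$, and let $S^*$ be an optimal cut, carrying label $1$. Guess the labels of the hubs. Also guess powers $a,b$ of $1+\eps$ with $a\le w(S^*,V)\le(1+\eps)a$ and $b\le w(\bar S^*,V)\le(1+\eps)b$. Solve the relaxation with $Z_0\le1-a$ and $Z_1\le1-b$. Its value is at most $c(\delta(S^*))$.

Let $S=\lambda^{-1}(1)$, $A=w(S,V)$, and $B=w(\bar S,V)$. Lemma~\ref{lem:barrier}(b) with $\gamma=1$ gives $\E A\ge3a/4$ and $\E B\ge3b/4$. Since $A+B\ge1$, we may assume by symmetry that $\E B\ge1/2$. Expand $AB$ as a sum over pairs of demand edges and drop the pairs that meet a common piece. The remaining pairs are independent, so
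\[
  \E[AB]\ge\E A\cdot(\E B-2\beta)\ge(1-4\eps)\cdot\frac9{16}\,ab.
\]
Consequently,
\[
  \frac{\E\,c(\delta(S))}{\E[AB]}\le\frac{16}9\cdot\frac{(1+\eps)^2}{1-4\eps}\cdot\psi_w(S^*).
\]
Now fix the labels one at a time, top-down. By averaging, some choice keeps the conditional expectation of $AB$ positive without increasing the ratio of conditional expectations. Each term of these expectations involves at most four root paths, so they can be computed in polynomial time by enumeration. The final cut has the ratio above, and rescaling $\eps$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Sticky} S.~Abbasi-Zadeh, N.~Bansal, G.~Guruganesh, A.~Nikolov, R.~Schwartz, and M.~Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. arXiv:1812.07769.
\bibitem{BBFT} N.~Bansal, J.~Batra, M.~Farhadi, and P.~Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. SODA 2021. arXiv:2007.09172.
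\bibitem{CKKRS} S.~Chawla, R.~Krauthgamer, R.~Kumar, Y.~Rabani, and D.~Sivakumar. On the hardness of approximating multicut and sparsest-cut. \emph{Computational Complexity} 15, 2006.
\bibitem{CKR} E.~Chlamt\'a\v{c}, R.~Krauthgamer, and P.~Raghavendra. Approximating sparsest cut in graphs of bounded treewidth. APPROX 2010. arXiv:1006.3970.
\bibitem{CK} J.~Chuzhoy and S.~Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. \emph{J.~ACM} 56, 2009.
\bibitem{CMV} V.~Cohen-Addad, T.~M\"omke, and V.~Verdugo. A 2-approximation for the bounded treewidth sparsest cut problem in FPT time. arXiv:2111.06163.
\bibitem{Friedgut} E.~Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18, 1998.
\bibitem{GKPS} R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J.~ACM} 53, 2006.
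\bibitem{GTW} A.~Gupta, K.~Talwar, and D.~Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. STOC 2013. arXiv:1305.1347.
\bibitem{Hastad} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J.~ACM} 48, 2001.
\bibitem{Khot} S.~Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J.~Comput.} 37, 2007.
\bibitem{OAI} OpenAI. The Unique Games Theorem. Preprint, September 2026.
\bibitem{Stankovic} A.~Stankovi\'c. Some results on approximability of minimum sum vertex cover. Preliminary version in APPROX 2022.
\bibitem{SD} M.~Szyfelbein and D.~Dereniowski. Graph partitioning with demands: generalized conductance and its applications. arXiv:2607.13218, 2026.
\end{thebibliography}

\appendix
\section{Deferred Proofs}

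\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
Let $\theta=\eps^2/10$ and $N=\lceil1/\theta\rceil$. Take $M\ge1$ from Theorem~\ref{thm:friedgut} with $L=1/(\theta\eps^2)$. Start from a unique game with $\zeta=\theta/M^2$ and alphabet $[R]$. Let $\nu$ be the marginal distribution of its right vertex, and discard right vertices of probability zero.

For each right vertex $v$ and each $a\in[N]$, create a cell $\{(v,a,y):y\in\{\pm1\}^R\}$, so that $k=2^R$. Set $\mu(v,a,y)=\nu(v)/(N2^R)$. The supply edges of the cell are the edges of the hypercube, each of capacity $2\eps\mu(v,a,y)$. If $f_{v,a}$ is the indicator of a set $T$ on this cell, then
\begin{equation}\label{eq:influence}
  c_0(\delta(T))=\eps\cdot\E_{v\sim\nu,\ a\in[N]}\,I(f_{v,a}).
\end{equation}

For a permutation $\pi$ define $y^\pi$ by $(y^\pi)_{\pi(i)}=y_i$. The demand of a pair is the probability that the following experiment outputs it. Draw a left vertex $x$ from its marginal, and two independent constraints $(x,v,\pi)$ and $(x,v',\pi')$ conditioned on $x$. Draw uniform distinct $a,a'\in[N]$ and a uniform $y$. Output
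\[
  (v,a,y^\pi)\quad\text{and}\quad(v',a',-y^{\pi'}).
\]
The two ends lie in different cells and each has law $\mu$, so we have built a $k$-block.

\emph{YES case.} Given a labeling $\ell$ of value at least $1-\zeta$, let $Y=\{(v,a,y):y_{\ell(v)}=1\}$. It contains half of every cell, and $c_0(\delta(Y))=\eps$ by~\eqref{eq:influence}. When both sampled constraints are satisfied, exactly one end of the output pair is in $Y$. Hence $w_0(\delta(Y))\ge1-2\zeta\ge1-\eps$.

\emph{NO case.} If $\mu(T)\le\eps$ or $\eps\,c_0(\delta(T))\ge1$, the right side of~\eqref{eq:no} is nonpositive. Otherwise $\E I(f_{v,a})\le\eps^{-2}$, and it suffices to show that $w_0(T)\ge\mu(T)^2-\eps^2$.

By Markov's inequality, the cells with $I(f_{v,a})>L$ have measure at most $\theta$. On these cells put $h_{v,a}=0$. On the others let $h_{v,a}$ be the function given by Theorem~\ref{thm:friedgut}. Each $h_{v,a}$ depends on a set $F_{v,a}$ of at most $M$ coordinates. Together these functions differ from the indicator of $T$ on measure at most $2\theta$.

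Replacing $f$ by $h$ at both ends of the experiment changes the probability that both values are $1$ by at most $4\theta$. Drawing $a,a'$ independently changes it by at most $1/N\le\theta$. Thus, with $a,a'$ independent from now on,
\[
  w_0(T)\ge\E\left[h_{v,a}(y^\pi)\,h_{v',a'}(-y^{\pi'})\right]-5\theta.
\]

Let $p$ be the probability that $\pi^{-1}(F_{v,a})$ and $\pi'^{-1}(F_{v',a'})$ intersect. Consider the following random labeling of the game. A right vertex $v$ draws $a$ and takes a uniform element of $F_{v,a}$. A left vertex $x$ draws $(v',\pi',a')$ and takes a uniform element of $\pi'^{-1}(F_{v',a'})$. An empty set gives an arbitrary label. The expected value of this labeling is at least $p/M^2$, so $p\le M^2\zeta=\theta$.

When the two sets are disjoint, the two factors are independent over the choice of $y$. Writing $\bar h_{v,a}$ for the mean of $h_{v,a}$, we obtain
\[
  w_0(T)\ge\E_x\left[\left(\E[\bar h_{v,a}\mid x]\right)^2\right]-6\theta
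  \ge\left(\E\bar h_{v,a}\right)^2-6\theta\ge\mu(T)^2-10\theta.
\]
The last step uses $|\E\bar h_{v,a}-\mu(T)|\le2\theta$. Since $10\theta=\eps^2$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hcd-lower}}\label{app:hcd}

\begin{proof}
We choose constants in the following order: a small $\theta>0$, a rational $\kappa>1$ close to $1$, integers $j_0\ll J$, and a small $\eps$. Below, $o(1)$ refers to $\eps\to0$.

Take copies $B_1,\dots,B_J$ of a block from Lemma~\ref{lem:block}. Multiply the capacities of $B_j$ by $\kappa^j$ and its demands by $\kappa^{-j}$. Join a new vertex $r$ to every $u\in B_j$ with capacity $\kappa^j\mu(u)$. The treewidth is at most $k$.

\emph{YES case.} For $j=1,\dots,J$, split the set $Y$ of $B_j$ off the cluster of $r$, making its part in each cell a separate child. Step $j$ cuts capacity at most $\kappa^j(1/2+\eps)$ in a cluster of demand at most $\kappa^{-j}\cdot\kappa/(\kappa-1)+\eps J$. Then separate $r$ from the remaining half-cells, which costs at most $\eps J\sum_j\kappa^j$. All remaining clusters have no demand and can be split for free. The total cost is at most
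\begin{equation}\label{eq:hcd-yes}
  \frac J2\cdot\frac\kappa{\kappa-1}+o(1).
\end{equation}

\emph{NO case.} Define
\[
  \Phi(t)=\min\{w(H):r\in H\subseteq V,\ c(\delta(H))\le t\}.
\]
In any hierarchy, let $V=H_0\supset H_1\supset\dots\supset H_\ell=\{r\}$ be the clusters containing $r$. Let $t_i$ be the total capacity cut when splitting $H_0,\dots,H_{i-1}$. Then $c(\delta(H_i))\le t_i$, so $\Phi(t)\le w(H_i)$ for $t\ge t_i$. The hierarchy therefore costs at least
\begin{equation}\label{eq:area}
  \sum_{i<\ell}w(H_i)(t_{i+1}-t_i)\ge\int_0^\infty\Phi(t)\,dt.
\end{equation}

Let $H$ attain $\Phi(t)$, and let $q_j$ be its measure in $B_j$. The edges at $r$ give $t\ge\sum_j\kappa^j(1-q_j)$, and~\eqref{eq:no} gives $\Phi(t)\ge\sum_j\kappa^{-j}q_j^2-\eps(J+t)$. For $s>0$ put
\[
  g(s)=\min_{0\le q\le1}\{q^2+s(1-q)\}=\begin{cases}s-s^2/4,&s\le2,\\1,&s\ge2,\end{cases}
  \qquad \tilde g(s)=\frac{g(s)}{\sqrt s}.
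\]
For every $\tau>0$ we obtain
\begin{equation}\label{eq:lagrange}
  \Phi(t)+\tau t\ge\sqrt\tau\sum_{j=1}^J\tilde g(\tau\kappa^{2j})-\eps(J+t).
\end{equation}

The function $u\mapsto\tilde g(e^u)$ is continuous and bounded by $e^{-|u|/2}$. Its integral is
\[
  \int_0^2\left(s^{-1/2}-\tfrac14s^{1/2}\right)ds+\int_2^\infty s^{-3/2}\,ds=\frac{8\sqrt2}3.
\]
The expression $2\ln\kappa\cdot\sum_{j\in\mathbb Z}\tilde g(\tau\kappa^{2j})$ is a Riemann sum for this integral, and converges to it uniformly in $\tau$ as $\kappa\to1$. If $\kappa^{-2(J-j_0)}\le\tau\le\kappa^{-2j_0}$, the terms with $j\notin[J]$ sum to at most $2\kappa^{-j_0}/(1-\kappa^{-1})$. We can thus choose $\kappa$, and then $j_0$, so that for all such $\tau$ the sum in~\eqref{eq:lagrange} is at least
\[
  M=(1-\theta)\frac{4\sqrt2}{3\ln\kappa}.
\]
Taking $\sqrt\tau=M/(2t)$ gives
\[
  \Phi(t)\ge\frac{M^2}{4t}-\eps(J+t)
  \qquad\text{for }\ \frac M2\kappa^{j_0}\le t\le\frac M2\kappa^{J-j_0}.
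\]
By~\eqref{eq:area}, every hierarchy costs at least
\[
  \frac{M^2}4(J-2j_0)\ln\kappa-o(1)=(1-\theta)^2\cdot\frac89\cdot\frac{J-2j_0}{\ln\kappa}-o(1).
\]
Dividing by~\eqref{eq:hcd-yes}, the gap between the two cases is at least
\[
  \frac{16}9\cdot(1-\theta)^2\cdot\frac{\kappa-1}{\kappa\ln\kappa}\cdot\frac{J-2j_0}J-o(1),
\]
which exceeds $A$ for a suitable choice of the constants.
\end{proof}

\end{document}
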